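\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathfrak H}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Identification of the Reflection Term]{Identification of the Reflection Term and Drift Estimation in Reflected Fractional SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Skorokhod reflection problem ; Sweeping process ; Fractional Brownian motion ; Local time ; Equivalence of experiments ; Drift estimation}

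\begin{abstract}
We prove that the solution to a fractional SDE reflected in a moving convex set determines its own reflection term, for every Hurst index, in every dimension, and without knowledge of the drift. In particular, the running maximum of a fractional Brownian motion is a function of its drawdown process, as L\'evy showed for the Brownian motion. In dimension one and for $H>1/2$, the reflection term is given by an explicit occupation formula. As a consequence, the reflection destroys no information on the drift. We obtain the exact likelihood, efficient parametric estimators and the nonparametric minimax rate, including when the trend sticks to the boundary and does not identify the drift.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Let $T>0$ and let $(X_\eps,Y_\eps)$ solve the Skorokhod reflection problem
\begin{equation}\label{main}
\left\{
\begin{array}{rcl}
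X_\eps(t)&=&x_0+\displaystyle\int_0^t b(s,X_\eps(s))ds+\eps B(t)+Y_\eps(t)\in C(t)\\[2mm]
-\dot Y_\eps(t)&\in&\mathcal N_{C(t)}(X_\eps(t))\quad |dY_\eps|\textrm{-a.e., with }Y_\eps(0)=0
\end{array}
\right.;\ t\in[0,T].
\end{equation}
Here $B$ is a $d$-dimensional fractional Brownian motion of Hurst index $H\in]0,1[$, $\eps>0$, the drift $b:[0,T]\times\R^d\to\R^d$ is Lipschitz continuous, $C(t)$ is a moving convex set with normal cone $\mathcal N_{C(t)}$, and $x_0\in C(0)$. The reflection term $Y_\eps$ is continuous and of finite variation, and $\dot Y_\eps:=dY_\eps/|dY_\eps|$. We write
\[
U_\eps:=X_\eps-x_0-Y_\eps=\int_0^{\cdot}b(s,X_\eps(s))ds+\eps B
\]
for the free input, and $(x,y)$ for the solution with $\eps=0$. The statistician knows $C$, $H$ and $\eps$, observes $X_\eps$, and wants to learn $b$.

For $d=1$ and $H>1/2$, Marie \cite{Marie} estimates the trend $x-x_0=\int_0^\cdot b(s,x(s))ds+y$. His estimator does not separate the drift from the reaction $y$ of the boundary, and the trend itself cannot do so: while $x$ sticks to the boundary, every drift which pushes outwards hard enough gives the same $x$. This raises the question studied here. \emph{Does $X_\eps$ determine $Y_\eps$?}

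Path by path, it does not. One may multiply $dY_\eps$ by any bounded positive function, change the input accordingly, and keep the same reflected path. For $H=1/2$, the answer is nevertheless yes almost surely, because $U_\eps$ is the It\^o integral $\int_0^\cdot\one_{\{X_\eps(s)\notin\partial C(s)\}}dX_\eps(s)$. On the half-line, $Y_\eps$ is then L\'evy's local time of $X_\eps$. For $H\ne1/2$ there is no semimartingale decomposition, and pathwise integration is no substitute. Indeed, for $H>1/2$ and $C=\R_+$, the chain rule shows that $\int_0^\cdot(1\wedge nX_\eps)dX_\eps$ converges to $X_\eps-x_0$, and not to $U_\eps$.

We prove three results.
\begin{itemize}
\item For every $H\in]0,1[$ and every $d$, with no smoothness condition on $C$, the process $Y_\eps$ is almost surely a function of $X_\eps$, and this function does not depend on $b$. The processes $X_\eps$ and $B$ generate the same filtration (Theorem \ref{inversion}).
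\item For $H>1/2$ and $C(t)=[\mathbf l(t),\mathbf u(t)]$ with Lipschitz walls, which is the setting of \cite{Marie}, the function is explicit. If $g(s)$ is the last time of contact with the boundary before $s$, then (Theorem \ref{occupation})
\[
Y_\eps(t)=\lim_{\eta\to0}\frac{H\eps^2}{\eta}\int_0^t(s-g(s))^{2H-1}
\big(\one_{\{X_\eps(s)<\mathbf l(s)+\eta\}}-\one_{\{X_\eps(s)>\mathbf u(s)-\eta\}}\big)ds.
\]
\item Observing $X_\eps$ is exactly equivalent to observing $U_\eps$. This yields the likelihood of $X_\eps$ and optimal estimators of the drift itself (Section \ref{section_statistics}).
\end{itemize}

On the well-posedness of reflected fractional equations, see Castaing et al. \cite{CMR} and Gassiat and M\k{a}dry \cite{GM}. Without reflection, nonparametric estimators are studied by Mishra and Prakasa Rao \cite{MP} and Comte and Marie \cite{CM}, and local asymptotic normality by Liu et al. \cite{LNT} and Nakajima and Shimizu \cite{NS}. With reflection, the closest work besides \cite{Marie} is that of Lee and Song \cite{LS} on the reflected fractional Ornstein--Uhlenbeck process. Their likelihood involves a fractional integral of the reflection term, and Theorem \ref{inversion} shows that it is a function of the observed path. On the probabilistic side, Benigni et al. \cite{BCSW} show that the record set of $B$ has dimension $H$, and M\"onch \cite{Monch} describes $B$ near its maximum for $H<1/2$. We know of no earlier recovery of the reflection term for any $H\ne1/2$, even on the half-line with $b=0$.

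The proof of Theorem \ref{inversion} compares two copies $B,B'$ of the noise which are conditionally independent given the reflected path. Their difference has finite variation. Exchanging the copies on an interval reverses the sign of $d(B-B')$ there, at a cost given by an interaction energy with kernel $|t-s|^{-2H}$. This kernel is critical: the energy is invariant under the scaling of $B$, so there is no gain from passing to small intervals. We show that it stays bounded at most scales. This suffices, because a nonzero measure has a nearly constant direction at small scales, and so cannot tolerate such reversals.

Conditionally independent copies are a classical route to measurability, from Yamada and Watanabe to Gwynne and Miller \cite{GwM}. The use of a bounded interaction comes from the theory of Gibbs measures (Bricmont et al. \cite{BLP}), and averaging entropy over scales is as in Hochman and Shmerkin \cite{HS}. A recovery theorem of the same flavour for the Gaussian free field, based on its Markov property, is due to Aru et al. \cite{ALS}. Our occupation formula is a reflected counterpart of the Tanaka formula of Coutin et al. \cite{CNT}, in which the weight is $s^{2H-1}$. Malliavin calculus was applied to reflected fractional equations by Richard et al. \cite{RTT}.

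Section \ref{section_preliminaries} collects facts on Problem (\ref{main}) and on the noise. The three results are proved in Sections \ref{section_identification}, \ref{section_occupation} and \ref{section_statistics}.

\medskip
\noindent\textbf{Notations and basic properties:}
\begin{enumerate}
\item $f(s,t):=f(t)-f(s)$. The uniform norm, the $L^2$ norm and the $p$-variation on $[0,T]$ are denoted by $\|f\|_\infty$, $\|f\|_2$ and $\|f\|_{p\textrm{-var}}$. The letter $c$ denotes positive constants which may change from line to line.
\item $B$ is extended to a two-sided fractional Brownian motion on $\R$.
\item $\HH$ is the completion of the step functions on $\R$ for the norm $\|f\|_\HH^2=c_H\int|\widehat f(\omega)|^2|\omega|^{1-2H}d\omega$, where $c_H$ is such that $\|\one_{[s,t]}\|_\HH=|t-s|^H$. It is a space of tempered distributions. For $f\in\HH$, $B(f)\in\R^d$ is the Wiener integral.
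\item Multiplication by the indicator of an interval is bounded on $\HH$, uniformly in the interval, because the Hilbert transform is bounded on $L^2(|\omega|^{1-2H}d\omega)$. If $A$ is a finite union of intervals, $\HH_A:=\one_A\HH$ and $\mathcal F_A:=\sigma(B(f);f\in\HH_A)$. Thus $\mathcal F_A$ is generated by the increments of $B$ over the subintervals of $A$.
\item $Q$ is the tempered distribution with Fourier transform proportional to $|\omega|^{2H-1}$, normalized so that convolution by $Q$ inverts the map $f\mapsto\langle f,\cdot\rangle_\HH$. It is even and homogeneous, so $Q(t)=q_H|t|^{-2H}$ on $\R\setminus\{0\}$ for some $q_H\in\R$. Note that $q_{1/2}=0$.
\end{enumerate}

\section{Preliminaries}\label{section_preliminaries}

The following assumption is in force throughout the paper.

\begin{assumption}\label{assumption_C}
Either $C$ is continuous for the Hausdorff distance and its values are compact convex sets with nonempty interior, or $C(t)=\R_+^d$ for every $t$.
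\end{assumption}

\begin{theorem}\label{skorokhod}
For every continuous $\varphi:[0,T]\to\R^d$ with $\varphi(0)=0$, there is a unique pair of continuous functions $(v_\varphi,w_\varphi)$ such that $w_\varphi$ has finite variation, $w_\varphi(0)=0$, $v_\varphi(t)=x_0+\varphi(t)+w_\varphi(t)\in C(t)$ and $-\dot w_\varphi(t)\in\mathcal N_{C(t)}(v_\varphi(t))$ $|dw_\varphi|$-a.e. If $\varphi_n\to\varphi$ uniformly, then $v_{\varphi_n}\to v_\varphi$ uniformly and $\sup_n\|w_{\varphi_n}\|_{1\textrm{\normalfont-var}}<\infty$.
\end{theorem}

For compact values, this is due to Monteiro Marques and to Castaing et al. \cite{CMMR}; see \cite[Section 2.1 and Theorem 2.4]{CMR}. For $\R_+^d$, it follows from Skorokhod's explicit formula.

By monotonicity of the normal cone, $|v_\varphi(t)-v_\psi(t)|$ is at most the variation of $\varphi-\psi$ on $[0,t]$. So, Picard's iteration gives a unique solution to Problem (\ref{main}) for every continuous noise path, and this solution is continuous in the noise and the initial point. The same holds on every subinterval of $[0,T]$. We have $(X_\eps,Y_\eps)=(v_{U_\eps},w_{U_\eps})$. As $\eps\to0$, $X_\eps\to x$ uniformly and $\|Y_\eps\|_{1\textrm{-var}}$ stays bounded.

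\begin{lemma}\label{null}
Almost surely, the closed set $\ZZ_\eps:=\{t:X_\eps(t)\in\partial C(t)\}$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
The process $X_\eps-\eps B$ has finite variation. By Fubini's theorem, for almost every $t$ it is almost surely differentiable at $t$. Fix such a $t$ and $\gamma\in]H,1[$. As $r\to0$,
\[
\P(t\in\ZZ_\eps)\le\P\big(\mathrm{dist}(X_\eps(t-r)+\eps B(t-r,t),\partial C(t))\le r^\gamma\big)+o(1).
\]
Given $\mathcal F_{[0,t-r]}$, the vector $X_\eps(t-r)+\eps B(t-r,t)$ is Gaussian with covariance $\sigma^2\mathrm{Id}$, and $\sigma\ge c\eps r^H$ by the Mandelbrot--Van Ness representation. The standard Gaussian measure of the $\rho$-neighbourhood of the boundary of a convex set is at most $c_d\rho$ (see Ball \cite{Ball}). So, the right-hand side tends to $0$, and Fubini's theorem concludes.
\end{proof}

Recall from \cite[Section 5.1]{Nualart} that $B(t)=\int_0^tK_H(t,s)dW(s)$ on $[0,T]$, where $W=\mathcal W(B)$ is a Brownian motion and $\mathcal W$ is a measurable linear map which is nonanticipating, as is its inverse. The operator $K_H$ is an isometry from $L^2$ onto the Cameron--Martin space of $B$, on which $\mathcal W(h)=\int_0^\cdot K_H^{-1}h$. Set $\mathcal Af:=K_H^{-1}(\int_0^\cdot f(s)ds)$. With $f$ extended by zero outside $[0,T]$, duality with $\HH$ gives
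\begin{equation}\label{CMnorm}
\|\mathcal Af\|_2^2\le c\int_\R|\widehat f(\omega)|^2|\omega|^{2H-1}d\omega,
\end{equation}
and $\mathcal Af$ is well defined as soon as the right-hand side is finite.

\begin{lemma}\label{bound_A}
Let $f$ be continuous on $[0,T]$. If $H\le1/2$, then $\|\mathcal Af\|_2\le c\|f\|_\infty$. If $H>1/2$, then $\|\mathcal Af\|_2\le c\|f\|_\infty^{2-2H}(\|f\|_\infty+\|f\|_{2\textrm{\normalfont-var}})^{2H-1}$.
\end{lemma}

\begin{proof}
For $H\le1/2$, use $|\widehat f|\le c\|f\|_\infty$ on $[-1,1]$ and Plancherel's identity elsewhere. For $H>1/2$, the integral in (\ref{CMnorm}) equals $c\int_0^\infty h^{-2H}\int_\R|f(s,s+h)|^2ds\,dh$. The inner integral is bounded both by $c\|f\|_\infty^2$ and by $ch(\|f\|_\infty+\|f\|_{2\textrm{-var}})^2$. Integrate the smaller bound.
\end{proof}

\begin{proposition}\label{girsanov}
The laws of $U_\eps$ and $\eps B$ on $[0,T]$ are equivalent. The density of the first with respect to the second, evaluated at $U_\eps$, is
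\begin{equation}\label{likelihood}
\exp\Big(\frac1\eps\int_0^T\langle\mathcal A[b(\cdot,X_\eps)](s),d\widetilde W(s)\rangle-\frac1{2\eps^2}\|\mathcal A[b(\cdot,X_\eps)]\|_2^2\Big),
\quad\widetilde W:=\mathcal W(U_\eps/\eps).
\end{equation}
\end{proposition}

\begin{proof}
We have $\widetilde W=W+\eps^{-1}\int_0^\cdot\mathcal A[b(\cdot,v_{U_\eps})](s)ds$, and the integrand is a nonanticipating functional of $\widetilde W$. For $H>1/2$, both $v_{U_\eps}$ and $v_{\eps B}$ have finite $2$-variation. So, for every $H$, Lemma \ref{bound_A} shows that this functional is almost surely in $L^2$, whether it is evaluated at $\widetilde W$ or at $W$. These are the conditions of Liptser and Shiryaev \cite[Theorem 7.7]{LiS} for the equivalence of the laws of $\widetilde W$ and $W$, with the usual Girsanov density.
\end{proof}

\section{Identification of the reflection term}\label{section_identification}

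The argument uses only two properties of Problem (\ref{main}). Up to Theorem \ref{abstract}, $X$ is any continuous process on $[0,T]$, with a deterministic initial value, which has these properties.

\begin{assumption}\label{assumption_X}
\leavevmode
\begin{enumerate}
\item For all $0\le s<t\le T$, there is a Borel map $\Phi_{s,t}$ such that, almost surely, $X|_{[s,t]}=\Phi_{s,t}(X(s),B(s,\cdot)|_{[s,t]})$.
\item There are a continuous process $\Xi$ and a random closed set $\ZZ\subset[0,T]$, both $\sigma(X)$-measurable, such that almost surely $\ZZ$ has Lebesgue measure zero, and $\Xi-B$ has finite variation on $[0,T]$ and is constant on every subinterval disjoint from $\ZZ$.
\end{enumerate}
\end{assumption}

The first lemma concerns the noise alone. It says that the distant increments act on an interval through an explicit exponential tilt. For $I=[a,a']$ and $\rho>0$, set
\[
J:=[a-\rho,a]\cup[a',a'+\rho],\qquad O:=\R\setminus(I\cup J),\qquad\beta:=B(a,\cdot)|_I,
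\]
and
\[
V(t):=\int_OQ(t-s)dB(s)\ ;\ t\in I.
\]
Since $B(s)=O(|s|^{3H/2})$ at infinity, an integration by parts shows that this improper integral converges in $C^1(I)$ almost surely. Integrals of $C^1$ functions against continuous paths are always defined by integration by parts.

\begin{lemma}\label{gibbs}
There is an $\mathcal F_J$-measurable random probability measure $\pi$ on $C^0(I,\R^d)$ such that the conditional law of $\beta$ given $\mathcal F_{I^c}$ is proportional to
\[
\exp\Big(-\int_I\langle V,df\rangle\Big)\pi(df).
\]
\end{lemma}

\begin{proof}
The coordinates of $B$ are independent, so we may assume that $d=1$. Let $\Pi$ be the orthogonal projection of $\HH$ onto $(\HH_{I^c})^\perp$. For $t\in I$, set $e_t:=\Pi\one_{[a,t]}$. Since $e_t-\one_{[a,t]}\in\HH_{I^c}$, we have $\one_Ie_t=\one_{[a,t]}$. Hence
\begin{equation}\label{decomposition}
\beta(t)=\beta^0(t)-B(\one_Je_t)-B(\one_Oe_t),\qquad\beta^0(t):=B(e_t).
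\end{equation}
The three terms have continuous versions by Kolmogorov's criterion, and $\beta^0$ is independent of $\mathcal F_{I^c}$.

The distribution $\langle e_t,\cdot\rangle_\HH$ is supported in $I$, and its convolution with $Q$ is $e_t$. So, outside $I$, $e_t$ is the smooth function
\[
e_t(s)=\langle e_t,\one_IQ(\cdot-s)\rangle_\HH.
\]
Here a smooth cutoff around $I$ has been replaced by $\one_I$, which is allowed because $e_t\perp\HH_{I^c}$. Now integrate against $dB(s)$ on $O\cap[-n,n]$ and let $n\to\infty$. The map $k\mapsto\one_Ik$ is continuous from $C^1(I)$ into $\HH$, and $\one_{O\cap[-n,n]}e_t\to\one_Oe_t$ in $\HH$. Therefore
\[
B(\one_Oe_t)=\langle e_t,\one_IV\rangle_\HH.
\]
For a deterministic $k\in C^1(I)$, we have $\int_Ik\,d\beta^0=B(\Pi(\one_Ik))$, and then
\[
\langle e_t,\one_Ik\rangle_\HH=\E\Big(\beta^0(t)\int_Ik\,d\beta^0\Big).
\]
By the Cameron--Martin theorem, subtracting this function of $t$ from $\beta^0$ multiplies the law of $\beta^0$ by a constant times $\exp(-\int_Ik\,df)$. Since $V$ is $\mathcal F_{I^c}$-measurable, (\ref{decomposition}) gives the result, with $\pi$ the conditional law of $\beta^0-B(\one_Je_\cdot)$ given $\mathcal F_J$.
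\end{proof}

On an extension of the probability space, let $B'$ be such that $(X,B')$ has the law of $(X,B)$, and such that the two-sided paths $B$ and $B'$ are conditionally independent given $X$. Primes denote objects built from $B'$. The process $M:=B-B'=(\Xi-B')-(\Xi-B)$ has finite variation on $[0,T]$. Set
\[
\mu:=\one_{[0,T]}dM,\qquad\nu:=|\mu|,\qquad V_{\rm ext}(t):=\int_{\R\setminus[0,T]}Q(t-s)dM(s).
\]
The finite measure $\nu$ has no atom and is carried by $\ZZ$. The function $V_{\rm ext}$ is continuous on $]0,T[$. Our aim is to prove that $\nu=0$.

For a compact interval $I$, let $\mu^I:=\one_{I^c}\mu-\one_I\mu$ be the measure $\mu$ with its sign reversed on $I$. Define the energy
\[
\mathcal E(I):=|q_H|\int_I\int_{I^c}|u-s|^{-2H}\nu(ds)\nu(du)+\nu(I)\sup_I|V_{\rm ext}|
\]
if $I\subset]0,T[$, and $\mathcal E(I):=\infty$ otherwise.

\begin{lemma}\label{flip}
Let $I=[a,a']$ with $\P(a\in\ZZ)=\P(a'\in\ZZ)=0$. For every $\lambda>0$ and every measurable functional $F\ge0$,
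\[
\E\big(F(\mu)\one_{\{\mathcal E(I)\le\lambda\}}\big)\le e^\lambda\,\E\big(F(\mu^I)\big).
\]
\end{lemma}

\begin{proof}
We may assume that $I\subset]0,T[$. Take $\rho$ so small that $J\subset[0,T]$. By Assumption \ref{assumption_X}.(1), $X|_{[0,a]}$ is $\mathcal F_{I^c}$-measurable and $X|_{[a',T]}$ is $\sigma(X(a'))\vee\mathcal F_{I^c}$-measurable. So, up to null sets,
\[
\sigma(X)\vee\mathcal F_{I^c}=\sigma(X|_I)\vee\mathcal F_{I^c},\qquad\textrm{where }X|_I=\Phi_{a,a'}(X(a),\beta).
\]
Disintegrate $\pi$ along the map $f\mapsto\Phi_{a,a'}(X(a),f)$, and let $\kappa$ be the conditional measure at the value $X|_I$. By the disintegration theorem for kernels \cite[Chapter 1]{Kallenberg}, $\kappa$ can be taken to be a Borel function of $X|_I$ and of the increments of $B$ within $J$. By Lemma \ref{gibbs} and Bayes' formula, the conditional law of $\beta$ given $\sigma(X)\vee\mathcal F_{I^c}$ is proportional to $\exp(-\int_I\langle V,df\rangle)\kappa(df)$.

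Consider the event $\Omega_\rho:=\{\ZZ\cap J=\emptyset\}\in\sigma(X)$. On $\Omega_\rho$, the increments of both $B$ and $B'$ within $J$ are those of $\Xi$, so $\kappa'=\kappa$. By conditional independence, on $\Omega_\rho$, the law of $(\beta,\beta')$ given $\sigma(X)\vee\mathcal F_{I^c}\vee\mathcal F'_{I^c}$ is proportional to
\[
\exp\Big(-\int_I\langle V,df\rangle-\int_I\langle V',df'\rangle\Big)\kappa(df)\kappa(df').
\]
The measure $\kappa\otimes\kappa$ is symmetric, and exchanging $\beta$ and $\beta'$ turns $\mu$ into $\mu^I$. Therefore
\[
\E\big(\one_{\Omega_\rho}F(\mu^I)\big)=\E\Big(\one_{\Omega_\rho}F(\mu)\exp\Big(\int_I\langle V-V',d\mu\rangle\Big)\Big).
\]
Since $V(u)-V'(u)=\int_OQ(u-s)\mu(ds)+V_{\rm ext}(u)$, the exponent is at least $-\mathcal E(I)$. Finally, $\ZZ$ is closed, so $\Omega_\rho$ increases to an almost sure event as $\rho\downarrow0$.
\end{proof}

The uniform modulus of continuity of $B$ has a logarithmic factor, which is too much to bound the energy. The factor disappears when one averages over scales. Set
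\[
\alpha_j(t):=2^{jH}\nu([t-2^{-j},t+2^{-j}]).
\]

\begin{lemma}\label{scales}
There is a deterministic $\Lambda<\infty$ such that, almost surely,
\begin{equation}\label{cesaro}
\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\alpha_j(t)\le\Lambda\quad\textrm{for $\nu$-almost every }t.
\end{equation}
\end{lemma}

\begin{proof}
By Besicovitch's differentiation theorem, $|M(t-r,t+r)|/\nu([t-r,t+r])\to1$ as $r\to0$, for $\nu$-almost every $t$. So it suffices to show, for a one-dimensional $B$ and $N_j(t):=2^{jH}B(t-2^{-j},t+2^{-j})$, that
\[
\limsup_{n\to\infty}\sup_{t\in[0,T]}\frac1n\sum_{j=1}^n|N_j(t)|\le\Lambda_0\quad\textrm{almost surely,}
\]
for some constant $\Lambda_0$. For $j<k$,
\[
0\le\E(N_j(t)N_k(t))=2^{(j+k)H}\big((2^{-j}+2^{-k})^{2H}-(2^{-j}-2^{-k})^{2H}\big)\le c2^{-(k-j)(1-H)}.
\]
Hence each of the $2^n$ sums $\sum_{j\le n}\pm N_j(t)$ has variance at most $cn$, and
\[
\P\Big(\sum_{j=1}^n|N_j(t)|>\Lambda_0n\Big)\le2^ne^{-\Lambda_0^2n/(2c)}.
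\]
For $\Lambda_0$ large, these probabilities are summable over $n\ge1$ and $t\in2^{-3n}\mathbb Z\cap[0,T]$, and the Borel--Cantelli lemma applies. Since $B$ is locally $H/2$-H\"older continuous, moving $t$ to the nearest point of this grid changes $N_j(t)$ by $O(2^{-nH/2})$, uniformly in $t$ and $j\le n$.
\end{proof}

The next lemma is deterministic. It shows that a nonzero $\nu$ often splits its mass between two adjacent intervals, the second of which has bounded energy. For $j\ge1$ and $a\in\R$, set
\[
I_j(a):=[a,a+2^{-j}],\qquad m_j(a):=\nu([a-2^{-j},a])\wedge\nu(I_j(a)),
\]
and
\[
R_j:=2^j\int_\R m_j(a)da,\qquad R_{j,\lambda}:=2^j\int_\R m_j(a)\one_{\{\mathcal E(I_j(a))\le\lambda\}}da.
\]

\begin{lemma}\label{splitting}
If $\nu\ne0$ and (\ref{cesaro}) holds, then $\liminf_n n^{-1}\sum_{j=1}^nR_{j,\lambda}>0$ for all large $\lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: the mass splits.} Let $\overline\nu:=\nu/\nu(\R)$, $\phi(z):=-z\log z$, and
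\[
S(r):=\frac1r\int_\R\phi(\overline\nu([a,a+r]))da.
\]
By Fubini's theorem, $S(r)\ge-\int\log\overline\nu([t-r,t+r])\,\overline\nu(dt)$. By (\ref{cesaro}), $\alpha_n(t)=O(n)$ for $\nu$-almost every $t$. So, Fatou's lemma gives $\liminf_nS(2^{-n})/n\ge H\log2$.

For $p,q\ge0$, we have $\phi(p)+\phi(q)-\phi(p+q)\le2\sqrt{(p+q)(p\wedge q)}$, because $\phi(z)+\phi(1-z)\le2\sqrt z$ on $[0,1]$. Apply this with $r=2^{-j}$, $p=\overline\nu([a-r,a])$ and $q=\overline\nu([a,a+r])$. By the Cauchy--Schwarz inequality,
\[
S(r)-S(2r)=\frac1{2r}\int_\R\big(\phi(p)+\phi(q)-\phi(p+q)\big)da\le\sqrt{2R_j/\nu(\R)}.
\]
Summing over $j\le n$ and using the Cauchy--Schwarz inequality again,
\begin{equation}\label{entropy}
\liminf_{n\to\infty}\frac1n\sum_{j=1}^nR_j\ge\frac{(H\log2)^2}2\nu(\R).
\end{equation}

\emph{Step 2: the energy is bounded on average.} Fix $t\in]0,T[$ satisfying (\ref{cesaro}). With $r=2^{-j}$, set
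\[
\overline\alpha_j(t):=r^H\int(r+|s-t|)^{-2H}\nu(ds),\qquad P_j(a):=\int_{[a-r,a+r]}|s-a|^{-H}\nu(ds).
\]
Note that $r^{-H}\nu([t-3r,t+3r])\le c\overline\alpha_j(t)$. In this step, $c$ depends only on $H$. A decomposition into dyadic annuli gives
\[
\overline\alpha_j(t)\le c\sum_{k=1}^j2^{-(j-k)H}\alpha_k(t)+c2^{-jH}\nu(\R),
\]
so $\limsup_nn^{-1}\sum_{j\le n}\overline\alpha_j(t)\le c\Lambda$.

Let $|a-t|\le r$, $u\in I_j(a)$ and $s\notin I_j(a)$. There are three cases.
\begin{itemize}
\item If $s\in[a-r,a]$, then $|u-s|^2\ge|u-a||s-a|$.
\item If $s\in[a+r,a+2r]$, then $|u-s|^2\ge|u-a-r||s-a-r|$.
\item Otherwise, $4|u-s|\ge r+|s-t|$.
\end{itemize}
Moreover, $V_{\rm ext}$ is bounded near $t$ and $\nu(\{t\})=0$. Therefore, as $j\to\infty$, uniformly in $a\in[t-r,t+r]$,
\[
\mathcal E(I_j(a))^{1/2}\le c\big(P_j(a)+P_j(a+r)+\overline\alpha_j(t)\big)+o(1).
\]
Since $H<1$, Fubini's theorem gives
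\[
\frac1r\int_{t-r}^{t+2r}P_j(a)da\le cr^{-H}\nu([t-3r,t+3r])\le c\overline\alpha_j(t).
\]
By Markov's inequality,
\[
\chi_{j,\lambda}(t):=\frac1r\int_{t-r}^{t+r}\one_{\{\mathcal E(I_j(a))>\lambda\}}da\le\lambda^{-1/2}\big(c\overline\alpha_j(t)+o(1)\big).
\]

\emph{Step 3.} Since $m_j(a)\le\nu([a-r,a+r])$, we have $R_j-R_{j,\lambda}\le\int\chi_{j,\lambda}d\nu$. As $\chi_{j,\lambda}\le2$, the reverse Fatou lemma and Step 2 give
\[
\limsup_{n\to\infty}\frac1n\sum_{j=1}^n(R_j-R_{j,\lambda})\le c\Lambda\lambda^{-1/2}\nu(\R).
\]
Together with (\ref{entropy}), this proves the lemma.
\end{proof}

\begin{theorem}\label{abstract}
Under Assumption \ref{assumption_X}, for every $H\in]0,1[$, $B|_{[0,T]}$ is almost surely equal to a Borel function of $X$.
\end{theorem}

\begin{proof}
With $r=2^{-j}$, measure the cancellation in $\mu$ around $a$ by
\[
G_{j,a}(\mu):=\nu([a-r,a+r])-|\mu([a-r,a+r])|\ge0.
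\]
The measures $(2r)^{-1}\mu([a-r,a+r])da$ converge weakly to $\mu$. By lower semicontinuity of the total variation,
\begin{equation}\label{cancellation}
2\nu(\R)\ge2^j\int_\R G_{j,a}(\mu)da\xrightarrow[j\to\infty]{}0.
\end{equation}
Let $p$, $q$ be the $\nu$-masses of $[a-r,a]$ and $I_j(a)$, and let $z_1$, $z_2$ be their $\mu$-masses. By the parallelogram law, $|z_1+z_2|+|z_1-z_2|\le2\sqrt{p^2+q^2}$. So,
\[
G_{j,a}(\mu)+G_{j,a}(\mu^{I_j(a)})\ge2(p+q)-2\sqrt{p^2+q^2}\ge p\wedge q=m_j(a).
\]
By Fubini's theorem, $I_j(a)$ satisfies the hypothesis of Lemma \ref{flip} for almost every $a$. Apply that lemma to $F(\mu):=G_{j,a}(\mu^{I_j(a)})/(1+\nu(\R))$. A reversal is an involution which does not change $\nu$, so
\[
\E\Big(\frac{R_{j,\lambda}}{1+\nu(\R)}\Big)\le(1+e^\lambda)\,\E\Big(\frac{2^j}{1+\nu(\R)}\int_\R G_{j,a}(\mu)da\Big).
\]
The right-hand side tends to $0$ by (\ref{cancellation}) and dominated convergence. By Fatou's lemma, almost surely, $\liminf_nn^{-1}\sum_{j\le n}R_{j,\lambda}=0$ for every integer $\lambda$. Lemmas \ref{scales} and \ref{splitting} then force $\nu=0$.

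Thus $B=B'$ on $[0,T]$ almost surely. Since they are conditionally independent with the same conditional law, this law is a Dirac mass.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{inversion}
Let $H\in]0,1[$, $d\ge1$ and $\eps>0$. Under Assumption \ref{assumption_C}, there is a Borel map $\Psi_\eps$ from $C^0([0,T],\R^d)$ into itself, depending only on $C$, $x_0$, $H$ and $\eps$, such that for every Lipschitz continuous drift $b$, almost surely,
\[
U_\eps=\Psi_\eps(X_\eps)\qquad\textrm{and}\qquad Y_\eps=X_\eps-x_0-\Psi_\eps(X_\eps).
\]
Moreover, for every $t\in[0,T]$, $\sigma(X_\eps(s);s\le t)=\sigma(B(s);0\le s\le t)$ up to null sets.
\end{theorem}

\begin{proof}
Assumption \ref{assumption_X}.(1) follows from the well-posedness of Problem (\ref{main}) on subintervals. By Lemma \ref{null}, Assumption \ref{assumption_X}.(2) holds with $\ZZ=\ZZ_\eps$ and
\[
\Xi=\eps^{-1}\Big(X_\eps-x_0-\int_0^\cdot b(s,X_\eps(s))ds\Big)=B+\eps^{-1}Y_\eps.
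\]
Theorem \ref{abstract}, applied on $[0,t]$, gives the equality of the $\sigma$-fields. Applied with $b=0$, it gives a Borel map $\Psi_\eps$ such that $\Psi_\eps(v_\varphi)=\varphi$ for almost every $\varphi$ under the law of $\eps B$. By Proposition \ref{girsanov}, the same holds under the law of $U_\eps$, whatever $b$ is.
\end{proof}

\begin{corollary}\label{drawdown}
For $d=1$ and every $H\in]0,1[$, the drawdown process $t\mapsto\max_{[0,t]}B-B(t)$ generates the same completed filtration as $(B(t))_{t\ge0}$.
\end{corollary}

Indeed, the drawdown is the reflection of $-B$ on $\R_+$. Note also that Lemma \ref{null} and Theorem \ref{abstract} do not use the direction of the reflection. So, they apply as well to the fractional Brownian motion reflected obliquely in an orthant by the map of Harrison and Reiman \cite{HR}.

By martingale convergence, $\Psi_\eps(X_\eps)(t)$ is the almost sure limit of the conditional expectations of $\eps B(t)$ given the values of $X_\eps$ on the dyadic grids, computed in the model with $b=0$. We have no closed formula in general. The next section gives one in the setting of \cite{Marie}.

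\section{An occupation formula for the reflection term}\label{section_occupation}

\begin{assumption}\label{assumption_walls}
$d=1$ and $C(t)=[\mathbf l(t),\mathbf u(t)]$, where $\mathbf l<\mathbf u$ are Lipschitz continuous on $[0,T]$.
\end{assumption}

Let $g(s):=\max(\{0\}\cup(\ZZ_\eps\cap[0,s]))$. Write $Y_\eps=Y^{\mathbf l}_\eps-Y^{\mathbf u}_\eps$, where the two terms are nondecreasing and grow only on the lower and on the upper wall respectively. For $\eta>0$, set
\[
L^{\mathbf l}_\eta(t):=\frac{H\eps^2}\eta\int_0^t(s-g(s))^{2H-1}\one_{\{X_\eps(s)<\mathbf l(s)+\eta\}}ds,
\]
and define $L^{\mathbf u}_\eta$ in the same way with the event $\{X_\eps(s)>\mathbf u(s)-\eta\}$.

We first show that no single excursion spends much time near a wall. Let $\mathcal T_\eta$ be the supremum, over the connected components $e$ of $[0,T]\setminus\ZZ_\eps$, of the Lebesgue measure of $\{s\in e:X_\eps(s)<\mathbf l(s)+\eta\}$.

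\begin{lemma}\label{excursion}
Under Assumption \ref{assumption_walls}, if $b=0$ and $\eps=1$, then $\E(\mathcal T_\eta^2)=o(\eta^2)$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Cut $[0,T]$ into $n:=\lceil\eta^{-1/H}\rceil$ blocks $[kh,(k+1)h]$, with $h:=T/n$. Set $G:=B-\mathbf l$. If $J$ is a union of consecutive blocks, call a block of $J$ \emph{low} when the minimum of $G$ on it is at most $\min_JG+\eta$, and let $N_J$ be the number of low blocks. On a component $e$, the nonnegative function $X_1-\mathbf l$ differs from $G$ by a constant. Taking for $J$ the union of the blocks contained in $e$, we get
\[
\mathcal T_\eta\le h\big(2+\max_JN_J\big).
\]
Fix $J$ and an integer $q\ge2$. For a set $S$ of $q$ blocks of $J$, let $A_S$ be the event that they are all low. Rank the blocks of $J$ by increasing minimum of $G$, breaking ties by position, and let $A'_S$ be the event that all blocks of $S$ have rank at most $3q$. Then $\sum_S\P(A'_S)\le\binom{3q}q$.

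Take a smooth $\psi\ge0$, supported in $]-1,2[$ and equal to $1$ on $[0,1]$, and set $\psi_S:=2\eta\sum_{k\in S}\psi(\cdot/h-k)$. By (\ref{CMnorm}) and scaling, $\psi_S-\psi_S(0)$ has Cameron--Martin norm at most $cq\eta h^{-H}\le cq$. On $A_S$, the minimum of $G-\psi_S$ is at most $\min_JG-\eta$ on each block of $S$. It is at least $\min_JG$ on each block of $J$ which is neither in $S$ nor adjacent to a block of $S$. So, $B\in A_S$ implies $B-\psi_S+\psi_S(0)\in A'_S$. By the Cameron--Martin theorem and H\"older's inequality, $\P(A_S)\le c_q\P(A'_S)^{1-1/q}$. There are at most $n^q$ sets $S$, so H\"older's inequality gives
\[
\E\binom{N_J}q=\sum_S\P(A_S)\le c_qn\Big(\sum_S\P(A'_S)\Big)^{1-1/q}\le c_qn.
\]
There are at most $n^2$ sets $J$. Hence $\E(\max_JN_J^q)\le c_qn^3$ and $\E(\mathcal T_\eta^2)^{1/2}\le c_qn^{-1+3/q}$. Choose $q$ such that $1-3/q>H$.
\end{proof}

\begin{theorem}\label{occupation}
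Let $H\in]1/2,1[$. Under Assumption \ref{assumption_walls}, for every $\eps>0$ and every Lipschitz continuous drift $b$,
\[
\|L^{\mathbf l}_\eta-Y^{\mathbf l}_\eps\|_\infty+\|L^{\mathbf u}_\eta-Y^{\mathbf u}_\eps\|_\infty\xrightarrow[\eta\to0]{\P}0.
\]
\end{theorem}

\begin{proof}
All these processes are functions of $U_\eps$, so Proposition \ref{girsanov} reduces the problem to $b=0$. Dividing by $\eps$, we may assume that $\eps=1$, and we drop this index. By symmetry, we consider only the lower wall. Since $L^{\mathbf l}_\eta$ is nondecreasing and $Y^{\mathbf l}$ is continuous, it suffices to prove the convergence at a fixed time $t$. Let $\mathbf D$ and $\delta$ be the Malliavin derivative and the divergence of $B$ (see \cite[Chapters 1 and 5]{Nualart}).

\emph{Step 1: for every $s$, $\mathbf DX(s)=\one_{[g(s),s]}$.} The variable $X(s)$ is a Lipschitz function of $B$ for the uniform norm (see \cite[Proposition 2.3]{Marie}), so it belongs to $\mathbb D^{1,2}$. For a rational $p\in[0,s]$, consider the event that $X$ touches the lower wall, but not the upper one, during $[p,s]$. On this event, Skorokhod's formula gives
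\[
X(s)=B(s)+\max_{[p,s]}(\mathbf l-B),
\]
and the maximum is attained at $g(s)$. The maximizer $\tau$ of $\mathbf l-B$ on $[p,s]$ is almost surely unique \cite[Lemma 2.6]{KP}, so the derivative of the maximum is $-\one_{[0,\tau]}$. Since $\mathbf D$ is local, the claim holds on this event. The same goes with the walls exchanged, and on the event of no contact during $[0,s]$, where $X(s)=x_0+B(s)$. These countably many events cover the probability space.

\emph{Step 2: a Tanaka formula.} Let $\eta<\min(\mathbf u-\mathbf l)$ and set
\[
\xi:=X-\mathbf l,\qquad\chi:=\one_{\{\xi<\eta\}}\one_{[0,t]},\qquad\zeta:=(1-\xi/\eta)_+\one_{[0,t]}.
\]
By Step 1, $\mathbf D_r\zeta(s)=-\eta^{-1}\chi(s)\one_{[g(s),s]}(r)$. The paths of $\xi$ have finite $p$-variation for some $p<2$. So, the Young integral of $\zeta$ against $B$ exists and coincides with the symmetric integral. Since $\zeta$ and $\mathbf D\zeta$ are bounded, \cite[Proposition 5.2.3]{Nualart} gives
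\[
\int_0^t\zeta\,dB=\delta(\zeta)+H(2H-1)\int_0^T\!\!\int_0^T\mathbf D_r\zeta(s)|s-r|^{2H-2}drds=\delta(\zeta)-L^{\mathbf l}_\eta(t).
\]
The function $\zeta$ equals $1$ on the lower wall and $0$ on the upper one, so $\int_0^t\zeta\,dY=Y^{\mathbf l}(t)$. Let $F(z):=\int_0^z(1-u/\eta)_+du$, which lies in $[0,\eta/2]$ for $z\ge0$. The chain rule for Young integrals, applied to $F(\xi)$, yields
\begin{equation}\label{tanaka}
L^{\mathbf l}_\eta(t)-Y^{\mathbf l}(t)=\delta(\zeta)-\int_0^t\zeta\,d\mathbf l-F(\xi(t))+F(\xi(0)).
\end{equation}
By Lemma \ref{null} and dominated convergence, $\E(\|\zeta\|_2^2)\to0$ as $\eta\to0$. So, the last three terms tend to $0$ in $\mathbb L^2$, and $\E(\|\zeta\|_\HH^2)\to0$ because $H>1/2$.

\emph{Step 3: the divergence vanishes.} Set $k(s,s'):=H(2H-1)\int_{g(s)}^s|r-s'|^{2H-2}dr$. The variance formula for the divergence reads
\[
\E(\delta(\zeta)^2)=\E(\|\zeta\|_\HH^2)+\frac1{\eta^2}\E\int_0^T\!\!\int_0^T\chi(s)\chi(s')k(s,s')k(s',s)ds'ds.
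\]
First, $k(s,s')\le2H(s-g(s))^{2H-1}$. Next, for a fixed $r$, all the times $s'$ such that $g(s')<r<s'$ lie in a single component of $[0,T]\setminus\ZZ_1$. By Fubini's theorem,
\[
\int_0^T\chi(s')k(s',s)ds'\le H(2H-1)\mathcal T_\eta\int_0^T|r-s|^{2H-2}dr\le c\mathcal T_\eta.
\]
With Lemma \ref{excursion}, we obtain
\begin{equation}\label{self}
\E(\delta(\zeta)^2)\le o(1)+\frac c\eta\E(\mathcal T_\eta L^{\mathbf l}_\eta(t))\le o(1)\big(1+\E(L^{\mathbf l}_\eta(t)^2)^{1/2}\big).
\end{equation}
Let $\mathbf h$ be the $1/2$-H\"older constant of $B$ on $[0,T]$. This interval can be cut into at most $c(1+\mathbf h^2)$ pieces on each of which the oscillations of $B$, $\mathbf l$ and $\mathbf u$ are less than $\min(\mathbf u-\mathbf l)/4$. On each piece, $X$ meets at most one wall, and $Y^{\mathbf l}$ grows by at most a constant. Hence $Y^{\mathbf l}(t)\in\mathbb L^2$, and (\ref{tanaka}) gives $\E(L^{\mathbf l}_\eta(t)^2)^{1/2}\le c+\E(\delta(\zeta)^2)^{1/2}$. Inserting this into (\ref{self}) shows that $\delta(\zeta)\to0$ in $\mathbb L^2$. The theorem follows from (\ref{tanaka}).
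\end{proof}

At $H=1/2$, the weight $(s-g(s))^{2H-1}$ disappears and the formula becomes L\'evy's.

\section{Convergence of the drift estimators}\label{section_statistics}

Let $\P_{b,\eps}$ be the law of $X_\eps$. In this section, $H\in]0,1[$ is arbitrary, and an estimator is a function of $X_\eps$ alone.

\begin{theorem}\label{equivalence}
For every $\eps>0$ and every family of Lipschitz continuous drifts, the experiments generated by $X_\eps$, by $(X_\eps,Y_\eps)$ and by $U_\eps$ are equivalent in the sense of Le Cam. The laws $\P_{b,\eps}$ are mutually equivalent, and $(d\P_{b,\eps}/d\P_{0,\eps})(X_\eps)$ is given by (\ref{likelihood}) with $\widetilde W=\mathcal W(\Psi_\eps(X_\eps)/\eps)$.
\end{theorem}

\begin{proof}
We have $(X_\eps,Y_\eps)=(v_{U_\eps},w_{U_\eps})$ and $U_\eps=\Psi_\eps(X_\eps)$, and none of these maps depends on $b$. Apply Proposition \ref{girsanov}.
\end{proof}

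In particular, for drifts which depend only on time, the experiment is the fractional white noise model $dU=b(t)dt+\eps dB$, whatever the moving set $C$ is.

Consider now a family $b_\theta=b_0+\sum_{i=1}^k\theta_ib_i$, $\theta\in\R^k$, with known Lipschitz continuous functions $b_i$. Set $a_{i,\eps}:=\mathcal A[b_i(\cdot,X_\eps)]$, and let $\Gamma_\eps$ be the Gram matrix of $a_{1,\eps},\dots,a_{k,\eps}$ in $L^2$. When $\Gamma_\eps$ is invertible, the likelihood is maximal at
\[
\widehat\theta_\eps:=\Gamma_\eps^{-1}\Big(\int_0^T\langle a_{i,\eps}(s),\eps\,d\widetilde W(s)-a_{0,\eps}(s)ds\rangle\Big)_{1\le i\le k}.
\]
Otherwise, set $\widehat\theta_\eps:=0$. Let $x_\theta$ be the noiseless solution, and let $\Gamma(\theta)$ be the Gram matrix of the functions $\mathcal A[b_i(\cdot,x_\theta)]$, $1\le i\le k$.

\begin{proposition}\label{parametric}
Assume that the functions $t\mapsto b_i(t,x_\theta(t))$, $1\le i\le k$, are linearly independent. Then, as $\eps\to0$, the family $(\P_{b_\theta,\eps})$ is locally asymptotically normal at $\theta$, with rate $\eps$ and Fisher information $\Gamma(\theta)$. The estimator $\widehat\theta_\eps$ is asymptotically efficient, and $\eps^{-1}(\widehat\theta_\eps-\theta)$ converges in law to $\mathcal N(0,\Gamma(\theta)^{-1})$.
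\end{proposition}

\begin{proof}
Since $\mathcal A$ is injective, $\Gamma(\theta)$ is invertible. Set $\Delta_\eps:=(\int_0^T\langle a_{i,\eps},dW\rangle)_{1\le i\le k}$. By Theorem \ref{equivalence}, for $z\in\R^k$,
\[
\log\frac{d\P_{b_{\theta+\eps z},\eps}}{d\P_{b_\theta,\eps}}(X_\eps)=\langle z,\Delta_\eps\rangle-\frac12\langle z,\Gamma_\eps z\rangle.
\]
Moreover, $\eps^{-1}(\widehat\theta_\eps-\theta)=\Gamma_\eps^{-1}\Delta_\eps$ when $\Gamma_\eps$ is invertible. Almost surely, $X_\eps\to x_\theta$ uniformly, with bounded $2$-variation if $H>1/2$. By Lemma \ref{bound_A}, $a_{i,\eps}$ converges in $L^2$ to the deterministic function $\mathcal A[b_i(\cdot,x_\theta)]$. So, $\Gamma_\eps\to\Gamma(\theta)$, and $\Delta_\eps$ converges in probability to a vector of law $\mathcal N(0,\Gamma(\theta))$. This proves the local asymptotic normality and the expansion $\eps^{-1}(\widehat\theta_\eps-\theta)=\Gamma(\theta)^{-1}\Delta_\eps+o_\P(1)$, which characterizes efficient estimators.
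\end{proof}

The hypothesis does not require $x_\theta$ to depend on $\theta$. For instance, take the fractional Brownian queue $C=\R_+$, $x_0=0$, $b_\theta=-\theta$. Its trend vanishes identically for every $\theta>0$. Yet $\widehat\theta_\eps$ has exactly the law $\mathcal N(\theta,\eps^2/\|\mathcal A1\|_2^2)$, which is that of the maximum likelihood estimator when there is no wall.

Finally, we return to the nonparametric problem. Let $\Theta(L)$ be the set of drifts whose Lipschitz constant is at most $L-|b(0,0)|$. For $t\in]0,T[$ and $h_\eps:=\eps^{1/(2-H)}$, set
\[
\widehat b_\eps(t):=\frac{\Psi_\eps(X_\eps)(t+h_\eps)-\Psi_\eps(X_\eps)(t-h_\eps)}{2h_\eps}.
\]

\begin{proposition}\label{nonparametric}
Under Assumption \ref{assumption_walls}, for every $L>0$ and $t\in]0,T[$, there are $c_1,c_2>0$ such that the following holds for all small $\eps$.
\begin{enumerate}
\item The two components of the trend can be estimated separately:
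\[
\sup_{b\in\Theta(L)}\E\Big(\Big\|\Psi_\eps(X_\eps)-\int_0^\cdot b(s,x(s))ds\Big\|_\infty^2+\|X_\eps-x_0-\Psi_\eps(X_\eps)-y\|_\infty^2\Big)\le c_2\eps^2.
\]
\item The minimax risk for the drift satisfies
\[
c_1\eps^{2/(2-H)}\le\inf_{\widetilde b}\sup_{b\in\Theta(L)}\E(|\widetilde b-b(t,x(t))|^2)\le c_2\eps^{2/(2-H)},
\]
where the infimum is over all estimators, and $\widehat b_\eps(t)$ achieves the upper bound.
\end{enumerate}
\end{proposition}

\begin{proof}
As in \cite[Lemma 3.1]{Marie}, the Lipschitz continuity of $\varphi\mapsto v_\varphi$ and Gronwall's lemma give
\[
\|X_\eps-x\|_\infty+\|Y_\eps-y\|_\infty\le c\eps\|B\|_\infty,
\]
uniformly on $\Theta(L)$. Together with Theorem \ref{inversion}, this proves (1).

The function $x$ is Lipschitz continuous, uniformly on $\Theta(L)$, because $y$ solves the sweeping process associated with the Lipschitz moving set $C-x_0-\int_0^\cdot b(s,x(s))ds$. Since $\Psi_\eps(X_\eps)=U_\eps$,
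\[
|\widehat b_\eps(t)-b(t,x(t))|\le ch_\eps+c\eps\|B\|_\infty+\frac{\eps}{2h_\eps}|B(t-h_\eps,t+h_\eps)|.
\]
As $\eps h_\eps^{H-1}=h_\eps$, the quadratic risk is at most $ch_\eps^2$.

For the lower bound, compare the drift $0$ with $b_*(s,z):=L(h_\eps-|s-t|)_+$. Both belong to $\Theta(L)$ for small $\eps$, and the two targets differ by $Lh_\eps$. By Theorem \ref{equivalence} and (\ref{CMnorm}), the Kullback--Leibler divergence between the two laws is
\[
\frac{\|\mathcal Ab_*\|_2^2}{2\eps^2}\le c\eps^{-2}h_\eps^{4-2H}=c.
\]
Le Cam's two-point lemma concludes.
\end{proof}

The rate $\eps^{2/(2-H)}$ is the one obtained in \cite{Marie} for the trend. Proposition \ref{nonparametric} shows that it is attained, and is optimal, for the drift itself. This holds at every $t\in]0,T[$, whether $x(t)$ lies inside $C(t)$ or on its boundary.

\end{document}
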